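\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pis}{\pi_{\rm E}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\tv}[1]{\left\lVert #1\right\rVert_{\rm TV}}
\newcommand{\Rmax}{R_{\max}}
\DeclareMathOperator*{\med}{median}

\title{\textbf{A Short Proof of the Corrected Guarantee\\ for Robust Behavior Cloning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Robust Behavior Cloning, the median-of-means estimator of Liu, Tang, Li and Luo for imitation learning from corrupted demonstrations. Their main theorem bounds the mean squared total variation error by $O(\log(|\Pi|/\delta)/N+\tau)$. Here $\tau$ is the final objective value, which they interpret as an optimization gap plus a term of order $1/b$, with $b$ the batch size. Read literally, the theorem is false: on a two-state example, $\tau=0$ while the error stays of order $1/b$ as $N\to\infty$. We prove the theorem with the term $1/b$ written out, for the same estimator and with explicit constants. The proof takes a few lines and uses only the Cauchy--Schwarz inequality, Markov's inequality and a union bound. The added term has the optimal order, and the argument extends to temporally dependent demonstrations.
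\end{abstract}

\section{Introduction}
\label{sec:intro}

Offline imitation learning builds a policy from recorded expert behavior, with no rewards and no access to the environment. Its basic method, Behavior Cloning (BC, \cite{pomerleau}), maximizes the likelihood of the recorded actions. Since the logarithmic loss is unbounded, a few faulty records can decide the outcome.

Liu, Tang, Li and Luo \cite{liu} proposed Robust Behavior Cloning (RBC) as a remedy. RBC divides the $N$ records into batches of size $b$ and compares two policies by the median of their loss differences over the batches. Their main result \cite[Theorem 4.1]{liu} concerns a finite class $\Pi$ containing the expert $\pis$, an $\epsilon$-fraction of arbitrary corruptions, and $b\le 1/(3\epsilon)$. It asserts that, with probability at least $1-c_1\delta$ for a universal constant $c_1$,
\begin{equation}\label{eq:printed}
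\E_{s\sim\rho}\tv{\pih(\cdot|s)-\pis(\cdot|s)}^2=O\left(\frac{\log(|\Pi|/\delta)}{N}+\tau\right),
\end{equation}
where $\rho$ is the expert's state distribution and $\tau$ is the objective value at the output $\pih$. The argument given there introduces a tangent sequence and imports two lemmas from \cite{flambe}, one of them a decoupling inequality. We know of no other analysis of this estimator, and we ask:
\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering What exactly does RBC guarantee, and can the guarantee be proved directly from elementary inequalities?}}
\end{center}

The statement needs one repair. \emph{We do not prove \eqref{eq:printed} as printed, because it is false} (Proposition~\ref{prop:counter}). The discussion after the theorem in \cite{liu} describes $\tau$ as an $O(1/b)$ term plus an optimization gap. An error of order $1/b$ does occur, but the objective value need not register it. We prove \eqref{eq:printed} with $\tau+1/b$ in place of $\tau$, and also with the optimization gap plus $1/b$ in place of $\tau$. The second form is the guarantee that this discussion describes.

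\subsection{Main Contributions}
\begin{itemize}
\item (Short proof) We prove the corrected theorem from first principles (Theorem~\ref{thm:main}). The idea is to count the batches on which a policy looks much better than it is. Fewer than a sixth of the batches do so, and at most a third are corrupted, so the remaining ones control the median. We need no decoupling and no bound on the log-likelihoods or their moments.

\item (Theoretical guarantees) The same count bounds the optimal objective value, a claim made without proof in \cite{liu}. It also handles dependent samples (Theorem~\ref{thm:dep}) and gives the corrected sub-optimality bound (Theorem~\ref{thm:value}).

\item (Sharpness) RBC can incur an error of order $1/b$ at $\tau=0$, for every $b$ and even on clean data (Proposition~\ref{prop:counter}). At the largest admissible batch size this term has order $\epsilon$, which no estimator can avoid (Proposition~\ref{prop:minimax}).
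\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\tv{p-q}=\frac12\int|p-q|$. Logarithms are natural, and $O(\cdot)$ hides only universal constants.

\paragraph{Outline.}
Sections~\ref{sec:setup} and~\ref{sec:algo} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:related} traces the ideas to earlier work. Appendix~\ref{sec:proofs} contains the proofs. The main theorem needs only Lemma~\ref{lem:affinity} and Appendix~\ref{sec:mainproof}.

\section{Problem Setup}
\label{sec:setup}

\subsection{Reinforcement Learning and Imitation Learning}

\paragraph{Markov Decision Process.}
Fix a Markov decision process (MDP) with rewards in $[0,\Rmax]$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state $s$ a density $\pi(\cdot|s)$ with respect to a fixed measure on the actions, which may be discrete or continuous. Its return is $J_\pi=\E_\pi\sum_{t\ge0}\gamma^t r_t$. The expert's discounted state distribution is $\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob_{\pis}(s_t\in\cdot)$, and the error of a policy is
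\[
D(\pi)=\E_{s\sim\rho}\tv{\pi(\cdot|s)-\pis(\cdot|s)}^2 .
\]

\paragraph{Imitation Learning.}
The \emph{clean sample} $(s_i,a_i)_{i=1}^N$ is generated sequentially. Given the earlier pairs, $s_i$ has some law $\nu_i$, and then $a_i\sim\pis(\cdot|s_i)$. We say that the sample is \emph{drawn from $\rho$} if $\nu_i=\rho$ for all $i$, in which case the pairs are independent. The proof in \cite{liu} starts with general $\nu_i$ and identifies them with $\rho$ in its last step. We treat both cases.

\subsection{Learning from corrupted demonstrations}

\begin{defi}[Corrupted demonstrations \cite{liu}]\label{def:corrupt}
Let $\epsilon<1/2$. After inspecting the clean sample, an adversary overwrites at most $\epsilon N$ of its pairs with pairs of its choice. The learner sees only the result, $(\tilde s_i,\tilde a_i)_{i=1}^N$.
\end{defi}

\section{The Algorithm}
\label{sec:algo}

\begin{defi}[Robust Behavior Cloning \cite{liu}]\label{def:rbc}
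Let $N=Mb$ with $b\le1/(3\epsilon)$. Partition $[N]$ into batches $B_1,\dots,B_M$ of size $b$, uniformly at random and independently of the clean sample. Put
\[
\ell_j(\pi)=-\frac1b\sum_{i\in B_j}\log\pi(\tilde a_i|\tilde s_i),
\qquad
\tau(\pi)=\max_{\pi'\in\Pi}\ \med_{j\in[M]}\big(\ell_j(\pi)-\ell_j(\pi')\big).
\]
RBC minimizes $\tau(\pi)$ over $\Pi$. A policy $\pih\in\Pi$ is a \emph{$\xi$-minimizer} if $\tau(\pih)\le\min_{\pi\in\Pi}\tau(\pi)+\xi$.
\end{defi}

The number $\tau$ in \eqref{eq:printed} is $\tau(\pih)$. A median may be any value $m$ such that at least half of the entries are $\le m$ and at least half are $\ge m$. We use only one consequence: \emph{a bound satisfied by more than half of the entries is satisfied by the median}.

Infinite losses are allowed, and a difference $\infty-\infty$ may be given any value. This choice will not matter, because $\ell_j(\pis)$ is almost surely finite on uncorrupted batches.

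\section{Theoretical Analysis}
\label{sec:theory}

We bound the policy distance first and the loss in return second, and then show that the term $1/b$ cannot be dropped. The assumption on the class is that of \cite{liu}.

\begin{assm}\label{ass:finite}
The class $\Pi$ is finite and contains $\pis$.
\end{assm}

For $\delta\in(0,1)$, all upper bounds are expressed through
\begin{equation}\label{eq:Delta}
\Delta=\frac{12}{N}\log\frac{2^M|\Pi|}{\delta}=\frac{12\log(|\Pi|/\delta)}{N}+\frac{12\log2}{b}.
\end{equation}

\subsection{The upper bound for the policy distance}

\begin{theo}\label{thm:main}
In the setting of Definitions~\ref{def:corrupt} and~\ref{def:rbc}, let Assumption~\ref{ass:finite} hold and let the clean sample be drawn from $\rho$. With probability at least $1-\delta$,
\[
D(\pi)\le\tau(\pi)+\Delta\quad\text{for all }\pi\in\Pi,
\qquad\text{and}\qquad \tau(\pis)\le\Delta .
\]
On the same event, every $\xi$-minimizer $\pih$ satisfies
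\[
D(\pih)\le2\Delta+\xi=O\left(\frac{\log(|\Pi|/\delta)}{N}+\frac1b+\xi\right).
\]
\end{theo}

The proof is in Appendix~\ref{sec:mainproof}. The first inequality holds for all policies at once, so it applies to the output of any optimization method. It gives \eqref{eq:printed} exactly as printed whenever $1/b=O(\tau)$ or $M=O(\log(|\Pi|/\delta))$. For $b=\lfloor1/(3\epsilon)\rfloor$ we have $1/b\le6\epsilon$, so an exact minimizer has error $O(\epsilon+\log(|\Pi|/\delta)/N)$.

For dependent samples, the error is measured under the distributions that generated the states. Put
\[
D_i(\pi)=\E_{s\sim\nu_i}\tv{\pi(\cdot|s)-\pis(\cdot|s)}^2,
\qquad
\overline D(\pi)=\frac1N\sum_{i=1}^N D_i(\pi).
\]

\begin{theo}\label{thm:dep}
In the setting of Theorem~\ref{thm:main}, allow each $\nu_i$ to depend arbitrarily on the earlier clean pairs. With probability at least $1-\delta$,
\[
\overline D(\pi)\le\tfrac32\tau(\pi)+3\Delta\quad\text{for all }\pi\in\Pi,
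\qquad\text{and}\qquad \tau(\pis)\le2\Delta .
\]
\end{theo}

We have $\overline D=D$ whenever the $\nu_i$ average to $\rho$. Assuming only that each $s_i$ has marginal law $\rho$ is not enough for any estimator to control $D$; see Remark~\ref{rem:marginal}.

\subsection{The upper bound for the sub-optimality}

The corrected form of \cite[Theorem 4.2]{liu} follows from Theorem~\ref{thm:main}.

\begin{theo}\label{thm:value}
On the event of Theorem~\ref{thm:main}, every $\pi\in\Pi$ satisfies
\[
J_{\pis}-J_\pi\le\frac{\Rmax}{(1-\gamma)^2}\sqrt{\tau(\pi)+\Delta}.
\]
\end{theo}

\subsection{The lower bounds}

\begin{prop}\label{prop:counter}
For every $b\ge1$ there is an MDP with two states and two actions, and a class $\Pi=\{\pis,q\}$ with $\pis$ optimal, such that
\[
D(q)\ge\frac1{96\,b},\qquad J_{\pis}-J_q=\frac{\Rmax}{48\,b\,(1-\gamma)},
\]
and the following holds. Let $0\le\epsilon\le1/(3b)$ and draw the clean sample from $\rho$. With probability at least $1-e^{-M/72}$, whatever the adversary does, $q$ is the unique minimizer of the RBC objective and $\tau(q)=0$.
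\end{prop}

Fix $b$, fix $\delta$ with $c_1\delta<1$, and let $N\to\infty$. With probability tending to one, the left side of \eqref{eq:printed} is at least $1/(96b)$ and the right side is $O(\log(2/\delta)/N)$. Hence \eqref{eq:printed} fails, even if its constant may depend on $b$, $\epsilon$ and the MDP. The printed form of \cite[Theorem 4.2]{liu} fails in the same way.

\begin{remark}[The gap in the earlier argument]
Step (i) in \cite[Appendix A.1]{liu} moves the factor $N/b=M$ outside a logarithmic moment generating function. That is, it uses $\log\E e^{MZ}=M\log\E e^{Z}$ for $Z=\frac12\log(\pi(a|s)/\pis(a|s))$. If $M=2$ and the two policies have the same support, the left side is zero, whereas the right side is negative as soon as $D(\pi)>0$. The argument also applies a bound for a fixed clean batch to the median batch, which depends on the data and may be corrupted.
\end{remark}

A different estimator would not remove the dependence on $\epsilon$.

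\begin{prop}\label{prop:minimax}
For every $\epsilon\in(0,1/2)$ there is an MDP and a class of two policies with the following property. For every $N$ and every estimator $\pih$, some expert in the class and some adversary force $D(\pih)\ge\epsilon/8$ with probability at least $1/4$, the clean sample being drawn from $\rho$.
\end{prop}

\section{Related Work}
\label{sec:related}

\textbf{Imitation Learning.}
The model, the estimator and the intended guarantee are due to \cite{liu}. On clean data, the rate $\log(|\Pi|/\delta)/N$ comes from the theory of maximum likelihood \cite{zhang06,flambe,foster}. The passage from policy distance to return is the performance difference lemma of Kakade and Langford \cite{kakade}, used here as in \cite{liu}.

\textbf{Median-of-Means.}
Bounding the failure probability of one batch and then counting failures is the classical analysis of the median of means \cite{nemirovsky,jerrum,alon}. Comparisons of estimators through medians of loss differences appear in \cite{lerasle,lugosi,lecue}. The closest of these is the work of Lerasle and Oliveira \cite{lerasle}, who treat the logarithmic loss under a variance condition on the loss differences. Our proof keeps the classical count. For a single batch, it replaces the variance bound by the standard Hellinger affinity bound for a likelihood ratio test, as in Le Cam \cite{lecam}. Neither ingredient is new. Our contribution is to observe that together they give a complete analysis of RBC, and to identify the term missing from \eqref{eq:printed}.

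\textbf{Robustness in estimation, IL and RL.}
Robust Hellinger guarantees are known for other estimators, notably the $\rho$-estimators of Baraud and Birg\'e \cite{baraud}, which Rohatgi et al.\ \cite{rohatgi} apply to misspecified imitation learning. These replace the logarithm by a bounded function, so their guarantees do not cover RBC. Proposition~\ref{prop:minimax} is a standard indistinguishability argument in the manner of Kearns and Li \cite{kearns}; see \cite{zhang21} for a version in offline reinforcement learning.

\subsection{Summary and Future Works}
A count of misleading batches shows that the error of RBC is at most its objective value plus $O(\log(|\Pi|/\delta)/N+1/b)$, and the last term is necessary. Like the theorems of \cite{liu}, ours concern the min-max objective. It remains to understand when the gradient heuristic proposed there reaches a small value of this objective.

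\appendix

\section{Proofs}
\label{sec:proofs}

We begin with the classical comparison between affinity and total variation.

\begin{lemm}\label{lem:affinity}
If $s\sim\nu$ and $a\sim\pis(\cdot|s)$, then every policy $\pi$ satisfies
\[
\E\sqrt{\frac{\pi(a|s)}{\pis(a|s)}}\le\exp\Big(-\tfrac12\,\E_{s\sim\nu}\tv{\pi(\cdot|s)-\pis(\cdot|s)}^2\Big).
\]
\end{lemm}

\begin{proof}
For densities $p,q$ with $\tv{p-q}=t$, Cauchy--Schwarz gives
\[
\int\sqrt{pq}\le\Big(\int\min(p,q)\int\max(p,q)\Big)^{1/2}=\sqrt{(1-t)(1+t)}\le1-\frac{t^2}2 .
\]
Apply this at each state, average over $s\sim\nu$, and use $1-x\le e^{-x}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

\begin{proof}
Condition on the partition. For $\pi\in\Pi$, define from the \emph{clean} sample
\[
X_j(\pi)=\frac1b\sum_{i\in B_j}\log\frac{\pis(a_i|s_i)}{\pi(a_i|s_i)},
\]
and call batch $j$ \emph{misleading for $\pi$} if $X_j(\pi)\le D(\pi)-\Delta$.

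\medskip\noindent\textbf{Few batches are misleading.}
By independence and Lemma~\ref{lem:affinity}, $\E e^{-bX_j(\pi)/2}\le e^{-bD(\pi)/2}$. So by Markov's inequality, batch $j$ is misleading for $\pi$ with probability at most $e^{-b\Delta/2}$. The batches are independent, so a given set of at least $M/6$ batches is entirely misleading for $\pi$ with probability at most
\[
e^{-N\Delta/12}=\frac{\delta}{2^M|\Pi|}.
\]
There are at most $2^M$ such sets and $|\Pi|$ policies. Hence, with probability at least $1-\delta$, every policy has fewer than $M/6$ misleading batches.

\medskip\noindent\textbf{The remaining batches control the median.}
The adversary touches at most $\epsilon N\le M/3$ batches. So for every $\pi$, more than $M/2$ batches are neither touched nor misleading, and on each of them
\[
\ell_j(\pi)-\ell_j(\pis)=X_j(\pi)\ge D(\pi)-\Delta .
\]
The median obeys the same bound. Since $\pis\in\Pi$, this gives $\tau(\pi)\ge D(\pi)-\Delta$. On the same batches $\ell_j(\pis)-\ell_j(\pi)\le\Delta$, and as $\pi$ is arbitrary, $\tau(\pis)\le\Delta$. Finally, a $\xi$-minimizer has $D(\pih)\le\tau(\pis)+\xi+\Delta\le2\Delta+\xi$.
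\end{proof}

\begin{remark}
The condition $b\le1/(3\epsilon)$ forces $\epsilon\le1/3$. The proof works whenever $\alpha=1/2-b\epsilon$ is positive: replace $M/6$ by $\alpha M$ and the constant $12$ by $2/\alpha$. Taking $b=1$ then covers every $\epsilon<1/2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:dep}}

Here the random partition takes the place of independence. We use Maclaurin's inequality \cite[Theorem 52]{hlp}: if $z_1,\dots,z_N\ge0$ and $I$ is a uniformly random $n$-element subset of $[N]$, then $\E\prod_{i\in I}z_i\le(\frac1N\sum_{i}z_i)^n$.

\begin{proof}
Now call batch $j$ misleading for $\pi$ if $X_j(\pi)\le\frac23\overline D(\pi)-2\Delta$. Fix $\pi$, which we drop from the notation, and fix $S\subseteq[M]$ with $|S|\ge M/6$. Let $I=\bigcup_{j\in S}B_j$ and $n=|I|\ge N/6$, and put
\[
U=\prod_{i\in I}e^{D_i/2}\sqrt{\frac{\pi(a_i|s_i)}{\pis(a_i|s_i)}},
\qquad
W=e^{n\overline D/3}\prod_{i\in I}e^{-D_i/2}.
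\]
Given the partition and the first $i-1$ pairs, $D_i$ is fixed, and the factor of $U$ with index $i$ has mean at most one by Lemma~\ref{lem:affinity}. Integrating out the factors from last to first gives $\E U\le1$.

Given the clean sample, $I$ is a uniformly random $n$-element subset of $[N]$. By convexity, $e^{-x/2}\le1-x/3$ on $[0,1]$. Maclaurin's inequality therefore bounds the conditional mean of $W$ by $e^{n\overline D/3}(1-\overline D/3)^n\le1$. Thus $\E\sqrt{UW}\le\frac12(\E U+\E W)\le1$.

If every batch in $S$ is misleading, then
\[
\sqrt{UW}=\exp\Big(\frac{n\overline D}{6}-\frac b4\sum_{j\in S}X_j\Big)\ge e^{n\Delta/2}\ge e^{N\Delta/12}.
\]
By Markov's inequality, this has probability at most $e^{-N\Delta/12}$. The union bound and the count of Appendix~\ref{sec:mainproof} now apply unchanged. With probability at least $1-\delta$, every $\pi$ satisfies $\ell_j(\pi)-\ell_j(\pis)\ge\frac23\overline D(\pi)-2\Delta$ on more than $M/2$ batches. Taking medians gives $\tau(\pi)\ge\frac23\overline D(\pi)-2\Delta$ and $\tau(\pis)\le2\Delta$.
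\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

\begin{proof}
Let $V^\pi$ and $Q^\pi$ be the value functions of $\pi$. They take values in $[0,\Rmax/(1-\gamma)]$. Telescoping along an expert trajectory, as in \cite{kakade},
\begin{align*}
J_{\pis}-J_\pi
&=\E_{\pis}\sum_{t\ge0}\gamma^t\big(r_t+\gamma V^\pi(s_{t+1})-V^\pi(s_t)\big)\\
&=\frac1{1-\gamma}\,\E_{s\sim\rho}\int\big(\pis(a|s)-\pi(a|s)\big)Q^\pi(s,a)\,da\\
&\le\frac{\Rmax}{(1-\gamma)^2}\,\E_{s\sim\rho}\tv{\pi(\cdot|s)-\pis(\cdot|s)}
\le\frac{\Rmax}{(1-\gamma)^2}\sqrt{D(\pi)} .
\end{align*}
Theorem~\ref{thm:main} bounds $D(\pi)$ by $\tau(\pi)+\Delta$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:minimax}}

Both examples have states $\{u,v\}$ and actions $\{0,1\}$. At every time, the state is $v$ with probability $\eta$, independently of all earlier states and actions. Thus $\rho(v)=\eta$. The reward is $\Rmax$ at $(v,1)$ and zero elsewhere.

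\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\eta=1/(24b)$ and
\[
\pis(1|u)=\eta,\quad \pis(1|v)=1,\qquad q(1|u)=\eta/2,\quad q(1|v)=1/2 .
\]
Then $\pis$ is optimal, $D(q)\ge\eta/4$, and $J_{\pis}-J_q=\eta\Rmax/(2(1-\gamma))$.

Call a batch \emph{plain} if all its pairs equal $(u,0)$. Before corruption, the batches are plain independently, each with probability $(1-\eta)^{2b}\ge11/12$. Hoeffding's inequality \cite{hoeffding} states that a sum of $M$ independent indicators exceeds its mean by $tM$ or more with probability at most $e^{-2t^2M}$. Take $t=1/12$. With probability at least $1-e^{-M/72}$, fewer than $M/6$ batches fail to be plain. More than $M/2$ batches are then still plain after corruption.

On a plain batch both losses are finite, and
\[
\ell_j(\pis)-\ell_j(q)=\kappa:=\log\frac{1-\eta/2}{1-\eta}>0 .
\]
Every median in the objective equals its value on the plain batches. Hence $\tau(q)=\max\{0,-\kappa\}=0$ and $\tau(\pis)=\kappa>0$.
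\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Take $\eta=\epsilon/2$. For $k\in\{0,1\}$, let $\pi_k$ play $0$ at $u$ and $k$ at $v$. Rewards play no role here. By Markov's inequality, with probability at least $1/2$ the sample visits $v$ at most $\epsilon N$ times. The adversary then overwrites these visits with $(u,0)$, so the learner sees $N$ copies of $(u,0)$ under either expert.

Any output is at total variation distance at least $1/2$ from $\pi_0$ or from $\pi_1$ at the state $v$. So there is a $k$ such that, on this input, the output is that far from $\pi_k$ with probability at least $1/2$. With $\pis=\pi_k$, we get $D(\pih)\ge\eta/4=\epsilon/8$ with probability at least $1/4$.
\end{proof}

\begin{remark}\label{rem:marginal}
Make $u$ and $v$ absorbing, start from each with probability $1/2$, and record a single trajectory. Every $s_i$ has marginal law $\rho$, yet with probability $1/2$ the state $v$ is never seen. The preceding argument gives $D(\pih)\ge1/8$ with probability at least $1/4$, for every $N$ and without corruption. This is why the sampling assumption in Section~\ref{sec:setup} concerns conditional laws.
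\end{remark}

\end{document}
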